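\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks[4]

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cV}{{\cal V}}
\newcommand{\bG}{\bar\Gamma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{How many events per variable? The phase transition of variable selection in Cox's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the phase transition of support recovery in Cox's model. Suppose that $s$ of $p$ covariates have effects of comparable size and that the standard deviation $\Gamma$ of the risk score diverges. With $n$ subjects and a censoring rate bounded away from one, the critical number of events is $s+s\log(p/s)/\log\min(\Gamma,n)$, for any baseline hazard and any non-informative censoring. Above it, a tuning-free selector built on the partial likelihood makes a vanishing proportion of errors, and no error at all for a class of Gaussian designs. Below it, every rank-based selector fails completely, as does every selector when $\Gamma\le n$. We also find the threshold for rare events, which depends at first order on how censoring is spread over time. For effects of order one and $p$ polynomial in $s$, a bounded number of events per active covariate suffices, whereas the lasso needs at least of order $\log p$.
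\end{abstract}

\section{Introduction}
\subsection{Setting}
A survival study records many covariates, but usually few events. How many events must be observed before one can tell which covariates affect the risk? We answer this question, with the exact leading constant, when the joint effect of the active covariates is large. This is the case whenever there are many of them and each keeps a hazard ratio away from one.

Let $(x_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of a covariate vector $x\in\mathbb R^p$, an event time $T$ and a censoring time $C\in[0,\infty]$, with $T$ and $C$ independent given $x$. The data are the matrix $X$ with rows $x_i^\T$, the times $Y_i=\min(T_i,C_i)$ and the indicators $\Delta_i=1\{T_i\le C_i\}$. We write $\cE=\{i:\Delta_i=1\}$ for the set of events.

\subsection{The Cox model and its partial likelihood}
In the model of \citet{Cox72}, $\pr(T>t\mid x)=\exp\{-H_0(t)e^{x^\T\beta}\}$. We take the cumulative baseline hazard $H_0$ to be an unknown increasing bijection of $[0,\infty)$. The partial likelihood of a candidate $b\in\mathbb R^p$ is
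\[
L(b)=\prod_{i\in\cE}\frac{\exp(x_i^\T b)}{\sum_{j:Y_j\ge Y_i}\exp(x_j^\T b)} .
\]
The target is the support $\cS=\{j:\beta_j\neq0\}$, of size $s$. A selector is a set of covariates computed from the data. It is rank-based if it uses the times $Y_i$ only through their ranks, as does any selector computed from $L$.

\subsection{Phase transitions in model selection}
\citet{vCS} adapt the pivotal information criterion (PIC) of \citet{PIC} to Cox's model. They assess it by simulation, with nonzero coefficients of order one, and see the probability of exact support recovery fall abruptly as $s$ grows. Their theorem concerns the null model. It leaves open where such a transition must lie, how far a better method could move it, and how it depends on censoring. Three lines of work bear on these questions.

The first gives sufficient conditions for particular methods, in regimes where $s$ is of smaller order than $n$. \citet{Bradic} prove oracle properties for nonconvex penalties, and \citet{Huang} and \citet{KongNan} prove oracle inequalities for the lasso of \citet{Tib}. These results do not locate a threshold.

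The second studies the unpenalized fit of a given set of covariates. The rule of ten events per variable comes from simulations \citep{Peduzzi}, and \citet{ZZY} study a phase transition for the existence of the maximum partial likelihood estimator. Neither concerns selection.

The third is information-theoretic and treats uncensored responses with a known conditional law \citep{Wa,JKR,SC}. For linear regression with independent Gaussian covariates, noise variance $\sigma^2$ and nonzero coefficients known to equal one, \citet{RXZ}, following \citet{GZ}, establish an all-or-nothing transition at $n=2s\log(p/s)/\log(1+s/\sigma^2)$, when $s\le p^{1/2-\delta}$ and $s/\sigma^2$ is large. \citet{LMB} obtain such transitions in generalized linear models with a known link, fixed noise and discrete coefficients. That each continuous unknown costs one measurement at low noise is known from compressed sensing \citep{WV}. Cox's model differs from these settings in having two unknown functions, in that censoring may depend on the covariates, and in that the events may form a vanishing fraction of the sample.

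We make three contributions. First, for a censoring rate bounded away from one, we find the critical number of events and attain it with a selector that knows neither $H_0$, the censoring law, the law of the covariates, $s$ nor the size of the coefficients. Second, we find the threshold for rare events. It is governed by the censoring constant $\kappa$ of \citet{vCS}, which in their null calibration is only a correction of order $1/\log n$. Finally, we show that the whole lasso path, which contains their \texttt{PIC-lasso}, misses the first threshold by a logarithmic factor. To our knowledge these are the first sharp thresholds for support recovery in Cox's model.

\subsection{Notation and censoring patterns}
Let $\Sigma$ be the covariance matrix of $x$. The signal strength is $\Gamma=(\beta^\T\Sigma\beta)^{1/2}$, and $\bG=\min(\Gamma,n)$. Let $p_0=\pr(\Delta=1)$. The expected number of events is $d=np_0$ and the observed number is $D=|\cE|$. With $F_Y$ the distribution function of $Y$, set
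\[
\kappa=1+E\bigl[\log\{1-F_Y(Y)\}\mid\Delta=1\bigr],\qquad \xi=\kappa-\log p_0 .
\]
This $\kappa$ is that of \citet{vCS}, evaluated under the true $\beta$. Up to an additive constant, $\xi$ is the logarithm of the ratio between the size of a typical risk set and the number of events. Since $\log p_0\le\kappa\le1$, we have $0\le\xi\le\log(en/d)$. Under early censoring, where all censored subjects leave before any event can occur, $\xi=0$. Under administrative censoring, where $C$ is constant, $\xi=\log(n/d)+O(1)$.

Limits are taken as $p\to\infty$, and everything may depend on $p$ except the constants $B>1$ and $\alpha,\varepsilon\in(0,1)$. The letters $c$ and $K$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to one.

\section{The phase transition for Cox's model}
Our selector integrates the partial likelihood against fixed weights, in the manner of \citet{BHW} and \citet{NWJ}. Let $\pi$ be the law of the pair $(\tau,b)$ generated as follows. The scale $\tau$ is uniform on the powers of two in $[1/p,p]$. A size $k\in\{1,\ldots,p\}$ is drawn with probability proportional to $(\log p)^{-k}$, and a support is drawn uniformly among the sets of that size. The entries of $b$ on this support are independent ${\cal N}(0,\tau^2)$. With $\delta_0$ the point mass at $b=0$, define the probability measure
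\[
\Pi({\rm d}b)\propto L(b)\{\alpha^{-1}\delta_0({\rm d}b)+\pi({\rm d}b)\}.
\]
Let $k(b)$ be the number of nonzero entries of $b$. We discard the entries that are much smaller than the average and take a majority vote, as in the median probability model of \citet{BB}:
\begin{equation}\label{eq:selector}
S(b)=\Bigl\{j:b_j^2>\frac{\|b\|_2^2}{k(b)\log p}\Bigr\},\qquad
\hat\cS=\bigl\{j:\Pi\{j\in S(b)\}>1/2\bigr\},
\end{equation}
with $S(0)=\emptyset$. Like PIC, the selector has the level $\alpha$ as its only input. Its calibration follows from the likelihood-ratio property of $L$ \citep{Cox75}, used in the same way by \citet{terSchure}.

\begin{proposition}\label{prop:null}
For all $b$, $E\{L(b)/L(\beta)\mid X\}=1$. If $\beta=0$, then $\pr(\hat\cS\ne\emptyset\mid X)\le\alpha$.
\end{proposition}
\begin{proof}
Condition on $X$ and the censoring times. Given the past and the time of the next event, the subject who fails is drawn from the risk set with probabilities proportional to $\exp(x_j^\T\beta)$. So $L(b)/L(\beta)$ is a product of at most $n$ factors with conditional mean one. If $\hat\cS\ne\emptyset$, then $\int L\dd\pi>L(0)/\alpha$, and Markov's inequality concludes.
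\end{proof}

\subsection{The critical number of events}
The first two assumptions are used throughout. The third is used for exact recovery and for rare events.

\begin{assumption}\label{as1}
The vector $x$ is centred and the eigenvalues of $\Sigma$ lie in $[1/B,B]$. Every two-dimensional orthogonal projection of $\Sigma^{-1/2}x$ has a density bounded by $B\exp(-\|y\|_2/B)$ at $y$.
\end{assumption}

\begin{assumption}\label{as2}
The magnitudes of the nonzero entries of $\beta$ differ by a factor of at most $B$. Moreover $s\to\infty$, $s\le p^{1-1/B}$, $(\log p)^2\le\bG\le\Gamma\le p$ and $1\le d\le n\le p^B$.
\end{assumption}

\begin{assumption}\label{as3}
The vector $x$ is Gaussian and independent of $C$, the rows of $\Sigma^{-1}$ have $\ell_1$-norm at most $B$, $s\ge(\log p)^{50}$ and $\Gamma\ge s^{2/5}$.
\end{assumption}

The density bound in assumption~\ref{as1} holds with a universal constant for all log-concave laws \citep{KS}. Assumptions~\ref{as1} and~\ref{as2} allow censoring to depend on the covariates in any way. Coefficients of order one give $\Gamma\asymp s^{1/2}$.

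A lower bound needs a random $\beta$. We call a prior diffuse if $s$ is constant on its support, $\Gamma$ varies by a bounded factor, and $\beta/\|\beta\|_2$ has density at most $K^s$ with respect to the uniform law on $s$-sparse unit vectors. For example, take a uniform support and independent entries with a fixed bounded density on $\{1\le|y|\le B\}$, and multiply by a common scale. This prior is diffuse, because the density of its nonzero entries is at most $K^s$ times the uniform density on a ball. It remains diffuse if $\beta$ is rescaled to make $\Gamma$ constant. In the lower bounds, $H_0$ and the law of $(x,C)$ do not depend on $\beta$, and the selector may know them, as well as the prior.

\begin{theorem}\label{thm:main}
Suppose that assumptions~{\rm\ref{as1}} and~{\rm\ref{as2}} hold and that $p_0\ge1/B$. Let
\begin{equation}\label{eq:dstar}
d^*=s+\frac{s\log(p/s)}{\log\bG}.
\end{equation}
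\begin{enumerate}
\item[\rm(i)] If $d\ge(1+\varepsilon)d^*$, then for every $\eta\in(0,1)$, with high probability,
\[
|\hat\cS\,\triangle\,\cS|\le s(\log p)^2\,\bG^{\eta-2}=o(s).
\]
If assumption~{\rm\ref{as3}} also holds, then $\pr(\hat\cS=\cS)\to1$.
\item[\rm(ii)] Let $\beta$ be drawn from a diffuse prior on whose support the hypotheses hold and $d\le(1-\varepsilon)d^*$. Then every rank-based selector $\tilde\cS$ satisfies, with $0/0=0$,
\[
\frac{|\tilde\cS\cap\cS|}{|\cS|}\times\frac{|\tilde\cS\cap\cS|}{|\tilde\cS|}\to0\quad\mbox{in probability.}
\]
If $\Gamma\le n$ on the support of the prior, this holds for every selector.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:A} and~\ref{app:B} contain the proof. The transition is all-or-nothing. Above $d^*$ the true positive proportion tends to one and the false discovery proportion to zero. Below $d^*$ a selector either misses nearly every active covariate or returns a list that is nearly all false. The threshold is itself pivotal: given the number of events, it depends neither on the baseline hazard, nor on the censoring mechanism, nor on the law of the covariates except through $\Gamma$. When $\Gamma\le n$, knowing all three would not lower it.

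\begin{remark}
Equation~\eqref{eq:dstar} reads $d^*\log\bG=s\log(p/s)+s\log\bG$. \citet{vCS} show that $-\log L(0)$ is about $d\log n$, and observe that fitting the signal lowers the loss. The decrease is $\log\bG$ per event, because the risk score reduces the plausible candidates for the next failure from about $n$ subjects to about $n/\bG$. It stops growing at $\Gamma=n$, when one candidate is left. This gain must pay $\log(p/s)$ for the position of each active covariate and $\log\bG$ for the value of its coefficient.
\end{remark}

\subsection{Rare events}
In a large cohort $p_0$ may tend to zero. An event is then more informative when it is drawn from a larger risk set, and counting events is no longer enough. For $A\subset\{1,\ldots,p\}$, let $R_A^2$ be the fraction of the variance of $x^\T\beta$ explained by linear regression on the covariates in $A$.

\begin{theorem}\label{thm:rare}
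Suppose that assumptions~{\rm\ref{as1}--\ref{as3}} hold, with $p\le s^B$ and $\Gamma\le s$. The law of $C$ is otherwise arbitrary. Let
\begin{equation}\label{eq:ddag}
d^\dagger=\max_{A\subset\{1,\ldots,p\}}\frac{s\log\Gamma+(s-|A|)\log(p/s)}{\log\Gamma+(\kappa-\log p_0)(1-R_A^2)}.
\end{equation}
\begin{enumerate}
\item[\rm(i)] If $d\ge(1+\varepsilon)d^\dagger$, then $\pr(\hat\cS=\cS)\to1$.
\item[\rm(ii)] Let $\beta$ be drawn from a diffuse prior with constant $\Gamma$, on whose support the hypotheses hold and $d\le(1-\varepsilon)d^\dagger$. If $n\le p$ or $d\ge s$, then every selector $\tilde\cS$ satisfies $\pr(\tilde\cS=\cS)\to0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:C} gives the proof. The selector is the same as in Theorem~\ref{thm:main}. When $p_0$ is bounded away from zero, $\xi$ is bounded and $d^\dagger\sim s+s\log(p/s)/\log\Gamma$, in agreement with~\eqref{eq:dstar}. When the maximum is attained at $A=\emptyset$, the boundary $d=d^\dagger$ takes the form
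\[
d\log\frac{ne^{\kappa}\Gamma}{d}=s\log\frac{p\Gamma}{s}.
\]

The maximum over subsets, a form familiar from \citet{JKR} and \citet{SC}, arises here because an event carries two kinds of information. The term $\log\Gamma$ comes from the order of the events, and only a nearly exact risk score captures it. The term $\xi$ comes from the contrast between the events and their risk sets, and a rough score built on $A$ captures the fraction $R_A^2$ of it. The true model must outweigh every such rough competitor.

\subsection{Link with the lasso}
The \texttt{PIC-lasso} estimator lies on the lasso path \citep{vCS}, as do the lasso tuned by cross-validation and by BIC. The following analogue of the lower bound of \citet{Wb} covers all three. Its proof rests on an estimate that goes back to \citet{Gluskin}.

\begin{proposition}\label{prop:lasso}
Let $x\sim{\cal N}(0,I)$, $s\to\infty$, $s\le p^{1-1/B}$ and $n\le(2-\varepsilon)s\log(p/s)$. With high probability, there is no $\lambda>0$ for which a minimizer of $-\log L(b)+\lambda\|b\|_1$ has support $\cS$.
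\end{proposition}
\begin{proof}
Put $y^2=(2-\varepsilon/2)\log(p/s)$. For a fixed unit vector $r\in\mathbb R^n$ and large $p$, $\pr(\|X^\T r\|_\infty\le y)\le\exp\{-s(p/s)^{\varepsilon/5}\}$. The sphere has a $1/p$-net with at most $(3p)^n$ points, and with high probability the columns of $X$ have norm at most $2p^{1/2}$. Hence, with high probability, $\|X^\T r\|_\infty\ge(y-1)\|r\|_2$ for all $r$. Also with high probability, the operator norm of $X_\cS$ is at most $n^{1/2}+2s^{1/2}$. The gradient of $\log L$ has the form $X^\T r$. At a minimizer with support $\cS$, $\|X^\T r\|_\infty=\lambda$ and $\|X_\cS^\T r\|_2=\lambda s^{1/2}$. So $n^{1/2}\ge(y-3)s^{1/2}$, a contradiction.
\end{proof}

\section{Applications}
\subsection{Coefficients of order one}
The simulations of \citet{vCS} use Gaussian covariates with $\Sigma_{jk}=\rho^{|j-k|}$, a uniform support, random signs, magnitudes uniform on $[0.75,1.5]$ and a fixed censoring rate. This prior is diffuse, $\Sigma^{-1}$ is tridiagonal and $\Gamma\asymp s^{1/2}$. For $(\log p)^{50}\le s\le p^{1-1/B}$, Theorem~\ref{thm:main} therefore places the optimal transition at
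\[
\frac{d^*}{s}\sim\frac{2\log p}{\log s}-1
\]
events per active covariate. Three are needed when $p=s^2$, and five when $p=s^3$. The value is the same for exponential, administrative, staggered and early censoring, and for every fixed $|\rho|<1$. Under covariate-dependent censoring it is the threshold for recovery with $o(s)$ errors. For $\rho=0$, Proposition~\ref{prop:lasso} shows that the lasso needs at least $\{2-o(1)\}p_0\log(p/s)$ events per active covariate, which is larger by a factor of order $\log s$.

\subsection{A large cohort}
Keep these coefficients, rescaled so that $\Gamma^2$ equals its mean $21s/16$, and take $\rho=0$, $p=s^4$, $n=s^{3/2}$ and $d\asymp s$. Under early censoring $\xi=0$ and $d^\dagger\sim7s$. Under administrative censoring $\xi\sim(\log s)/2$. With high probability, every set of size $as\le s$ has $R_A^2\le12a/7+o(1)$. The ratio in~\eqref{eq:ddag} is then at most $\{(7-6a)/(2-12a/7)+o(1)\}s$, with equality at $a=0$, so that $d^\dagger\sim3.5s$. Two cohorts of the same size, each with $5s$ events, thus fall on opposite sides of the transition only because their subjects are censored at different times.

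\section{Conclusions}
Support recovery in Cox's model has a sharp threshold, and the partial likelihood attains it without tuning. With a fixed censoring rate, censoring matters only through the number of events. With rare events it also matters through $\kappa$.

The results have limits. They are first-order statements on a logarithmic scale, and should not be used as sample size formulas for small studies. They assume effects of comparable size, and Theorem~\ref{thm:rare} leaves out the case where both $n>p$ and $d<s$. The selector sums over all supports, and we know of no polynomial-time method that attains the thresholds; a computational gap is conjectured even in linear regression \citep{GZ}. For the nonconvex variant of PIC, our theorems bound the position of its transition but do not determine it.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:A}
Write $\langle a,b\rangle=a^\T\Sigma b$ and $\|b\|^2=\langle b,b\rangle$. Projections and isometries refer to this inner product. Let
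\[
u=\beta/\Gamma,\qquad b^\perp=b-\langle b,u\rangle u,\qquad\theta(b)=\|b^\perp\|/\|b\|,\qquad\theta(0)=1 .
\]
Thus $\theta(b)$ is the distance from $u$ to the line through $b$. We have $|u_j|\ge cs^{-1/2}$ for $j\in\cS$. If $\|a\|=1$, then $x^\T a$ has density at most $K$ and $\pr(|x^\T a|>y)\le Ke^{-cy}$. Put $z_i=x_i^\T u$ and
\[
t_i=-\Gamma^{-1}\log H_0(T_i)=z_i+\zeta_i/\Gamma,\qquad v_i=-\Gamma^{-1}\log H_0(Y_i)\ge t_i .
\]
Here $e^{-\zeta_i}$ is standard exponential and independent of $(x_i,C_i)$, and $\zeta_i$ has a density $g\le1$. The risk set of an event $i$ is $\{j:v_j\le t_i\}$.

Set $M=d\log\bG+s\log p$ and $\theta_1=1/\log\bG$. We write $a\lesssim a'$ if $a\le a'e^{o(M)}$, where the $o(M)$ term is deterministic and uniform in $b$. The factors $K^{d+s}$, $\theta_1^{-d}$, $(\log p)^{Ks}$ and $p^K$ are all $e^{o(M)}$. By Markov's inequality, such a bound on the mean of a nonnegative variable gives the same bound on the variable with high probability. The event
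\[
\Omega_0=\bigl\{|D-d|\le(d+s)^{2/3},\ \max_{i,j}|x_{ij}|\le p\bigr\}
\]
has probability tending to one. On it, at the cost of a factor $e^{o(M)}$, we may replace $D!$ by $d^d$, and $y^D$ by $y^d$ for $1/\bG\le y\le\bG$. Finally, the definition of $L$ gives
\begin{equation}\label{eq:lip}
|\log L(b)-\log L(b')|\le2D\max_i|x_i^\T(b-b')| ,
\end{equation}
and on $\Omega_0$ this is at most one when $\|b-b'\|_\infty\le p^{-B-3}$.

\begin{lemma}\label{lem:prior}
{\rm(a)} The support of $b$ misses at most $K\theta(b)^2s$ elements of $\cS$.

{\rm(b)} If $\nu$ is $\pi$ or a diffuse prior, and $1/p\le\theta_0\le\theta_1$, then
\[
\int_{\theta(b)\le\theta_1}\max\{\theta(b),\theta_0\}^{-d}\dd\nu\lesssim(s/p)^s\,\theta_0^{-(d-s)_+}.
\]

{\rm(c)} If $1\le\gamma\le p$ and $0<r\le1$, then
\[
\pi\{\supp(b)=\cS,\ \|b-\gamma u\|_2\le r\}\ge(\log p)^{-Ks}\{sr/(p\gamma)\}^s .
\]
\end{lemma}
\begin{proof}
(a) The squared Euclidean distance from $u$ to the line through $b$ is at most $B\theta(b)^2$, and each missed coordinate contributes at least $c/s$ to it.

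(b) Let $1/(2p)\le y\le\theta_1$. By (a), $\theta(b)\le y$ forces the support to contain $m=s-\lfloor K\theta_1^2s\rfloor=s-o(s)$ elements of $\cS$. For a uniform support of size $k$ this has probability at most $2^s(k/p)^m$. Under $\pi$ the size $k$ has probability at most $2^{1-k}$, and $k^m\le(2s)^me^{k/2}$. So this event has probability at most $K^s(s/p)^m$, both under $\pi$ and for $k=s$.

The sine of the Euclidean angle between $b$ and $u$ is at most $B\theta(b)$, and it decreases if the entries of $u$ outside $\supp(b)$ are set to zero. For a uniform direction in $\mathbb R^k$, the squared sine of the angle with a fixed vector is ${\rm Beta}\{(k-1)/2,1/2\}$, which is stochastically larger than ${\rm Beta}\{(k-1)/2,1\}$. Given the support, the probability that $\theta(b)\le y$ is thus at most $(By)^{k-1}\le(By)^{m-1}$. A diffuse prior adds a factor $K^s$. Hence $\nu\{\theta(b)\le y\}\lesssim(sy/p)^s$. Summing over the $O(\log p)$ values $y=2^{-l}\theta_1\ge\theta_0/2$ gives the claim.

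(c) Take $\tau$ within a factor two of $\gamma s^{-1/2}$. The Gaussian density on the ball is at least $(cs^{1/2}/\gamma)^s$, and the ball has volume at least $(rs^{-1/2})^s$. This scale and the support $\cS$ are drawn with probability at least $(\log p)^{-Ks}(s/p)^s$.
\end{proof}

The next lemma is the usual small-prior-mass argument; see, for example, \citet{CSV}. Put $k_0=s\log p/(\log\log p)^{1/2}$.

\begin{lemma}\label{lem:small}
There is a constant $K_0$ such that any deterministic set of pairs $(\tau,b)$, $b\ne0$, with $\pi$-mass at most $p^{-K_0s}$ has $\Pi$-mass tending to zero in probability. In particular, $\Pi\{k(b)>k_0\}\to0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:lip} and Lemma~\ref{lem:prior}(c) with $\gamma=\Gamma$ and $r=p^{-B-3}$, we have $\int L\dd\pi\ge p^{-Ks}L(\beta)$ on $\Omega_0$. Proposition~\ref{prop:null} then gives $E\{\Pi({\cal A})1_{\Omega_0}\}\le p^{Ks}\pi({\cal A})$. Also $\pi(k>k_0)\le2(\log p)^{1-k_0}$, which is eventually less than $p^{-K_0s}$.
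\end{proof}

\begin{lemma}\label{lem:evidence}
If $p_0\ge1/B$, then with high probability
\begin{equation}\label{eq:evidence}
\int L\dd\pi\gtrsim d^{-d}\,\bG^{\,d-s}(s/p)^s .
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho=\bG/\Gamma\le1$ and $V_i=\sum_{j\ne i}1\{v_j\le t_i\}\exp\{\bG(z_j-t_i)\}$. For every $a>0$,
\begin{equation}\label{eq:truth}
-\log L(\bG u)=\sum_{i\in\cE}\log(1+e^{\rho\zeta_i}V_i)\le D\log a+\sum_{i\in\cE}\Bigl(|\zeta_i|+\frac{1+V_i}{a}\Bigr).
\end{equation}
Since $v_j\ge t_j$ and $z_j$ has a bounded density,
\[
E\bigl[1\{v_j\le t\}e^{\bG(z_j-t)}\bigr]\le E\bigl[1\{z_j\le t-\zeta_j/\Gamma\}e^{\bG(z_j-t)}\bigr]\le KE(e^{-\rho\zeta_j})/\bG\le K/\bG .
\]
With $a=n/\bG\ge1$, the last sum in~\eqref{eq:truth} has mean $O(n)=O(d)$. So $L(\bG u)\gtrsim(\bG/d)^d$ with high probability.

Now take the ball of Lemma~\ref{lem:prior}(c) with $\gamma=\bG$ and $r=(\log p)^{-2}$. Each $b$ in it satisfies $\pr\{\max_i|x_i^\T(b-\bG u)|>1\}\le Kne^{-c(\log p)^2}\to0$. By Fubini's theorem, Markov's inequality and~\eqref{eq:lip}, with high probability $L(b)\ge e^{-2D}L(\bG u)$ on at least half of the $\pi$-mass of the ball. This proves~\eqref{eq:evidence}.
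\end{proof}

For $I\subset\{1,\ldots,n\}$, let $L_I$ be the partial likelihood of the uncensored sample $(x_i,T_i)_{i\in I}$. It is the probability, under $b$ and given $X$, of the realized order of these times. Removing subjects from the risk sets increases each factor, so $L\le L_\cE$.

\begin{lemma}\label{lem:order}
For a fixed set $I$ of size $m$ and $b\ne0$, $E\{L_I(b)\}\le\{K/\theta(b)\}^m/m!$.
\end{lemma}
\begin{proof}
Let $w=x^\T b/\|b\|$ and $z'=x^\T b^\perp/\|b^\perp\|$. Then $w=\pm\{1-\theta(b)^2\}^{1/2}z+\theta(b)z'$, so $\|(z,z')\|_2\ge(|z|+|w|)/2$. By assumption~\ref{as1}, the density of $(z,w)$ is at most $K/\theta(b)$ times a product of two Laplace densities. The variable $L_I(b)$ is a function of $(z_i,w_i,\zeta_i)_{i\in I}$. Under the product law, the order of the $T_i$ is uniform and independent of the $w_i$. The values of $L_I(b)$ over the $m!$ orders sum to one, so its mean under that law is $1/m!$.
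\end{proof}

\textit{Part (i).} There are $2^n\lesssim1$ possible sets $\cE$. Summing Lemma~\ref{lem:order} over those compatible with $\Omega_0$ gives, whatever the censoring mechanism,
\[
E\{L(b)1_{\Omega_0}\}\lesssim\{d\,\theta(b)\}^{-d}\qquad\mbox{if }\theta(b)\ge1/\bG .
\]
Also $L(0)\le1/D!$. Let $\theta_0=\bG^{\eta/3-1}$. Lemma~\ref{lem:prior}(b) yields, with high probability,
\[
\alpha^{-1}L(0)+\int_{\theta(b)>\theta_0}L\dd\pi\lesssim d^{-d}\bigl\{1+(s/p)^s\theta_0^{-(d-s)}\bigr\}.
\]
Dividing by~\eqref{eq:evidence},
\begin{equation}\label{eq:angle}
\Pi\{\theta(b)>\theta_0\}\lesssim\bG^{-(d-d^*)}+\bG^{-\eta(d-s)/3}.
\end{equation}
We have $d\log\bG\ge s\log(p/s)\ge(s\log p)/B$ and $d-s\ge d-d^*\ge\varepsilon d/2$. So both terms are at most $e^{-c\eta M}$, and $\Pi\{\theta(b)>\theta_0\}\to0$ in probability.

Call $b$ good if $\theta(b)\le\theta_0$ and $k(b)\le k_0$. By Lemma~\ref{lem:prior}(a), a good $b$ has $k(b)\ge s/2$. The threshold in~\eqref{eq:selector} then lies between $c\|b\|^2/\{s(\log p)^2\}$ and $K\|b\|^2/(s\log p)$. The $j$th entry of $b-b^\perp$ is zero for $j\notin\cS$ and has magnitude at least $c\|b\|s^{-1/2}$ for $j\in\cS$. Therefore
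\begin{equation}\label{eq:error}
j\in S(b)\,\triangle\,\cS\quad\Longrightarrow\quad|b_j^\perp|\ge\frac{c\|b\|}{s^{1/2}\log p},
\end{equation}
and $|S(b)\triangle\cS|\le Ks\theta_0^2(\log p)^2$. By~\eqref{eq:angle} and Lemma~\ref{lem:small}, with high probability the good vectors have $\Pi$-mass at least $3/4$. Each $j\in\hat\cS\triangle\cS$ then belongs to $S(b)\triangle\cS$ for a set of good $b$ of mass at least $1/4$. Summing over $j$ gives $|\hat\cS\triangle\cS|\le4Ks\theta_0^2(\log p)^2$, which proves the first claim. Under assumption~\ref{as3}, $\bG\ge s^{2/5}$ because $n\ge s$. So $\theta_0\le s^{-3/8}$ for small $\eta$, and exact recovery follows from~\eqref{eq:angle} and Lemma~\ref{lem:exact} below.

\medskip
\textit{Part (ii).} Give the selector all the censoring times, and condition on them and on $X$; their joint law does not involve $\beta$. We construct a law $Q$ for the remaining data, free of $\beta$, such that the likelihood ratio $\Lambda(b)$ of $b$ against $Q$ satisfies
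\begin{equation}\label{eq:LR}
E\{\Lambda(b)1_\Omega\}\lesssim\max\{\theta(b),1/\bG\}^{-d}
\end{equation}
under each $\beta$ in the support of the prior $\nu$. Here $\Omega$ does not depend on $b$ and has probability tending to one. As $\Gamma$ varies by a bounded factor, two cases suffice.

First let $\Gamma\le Kn$ on the support, and let the selector be arbitrary. Let $\gamma$ be the supremum of $\Gamma$, and put $\ell_i=-\log H_0(T_i)$. Under $Q$, let the $\ell_i$ be independent with density $e^{-|\ell|/\gamma}/(2\gamma)$. If subject $i$ is censored, its $Q$-probability of being so is at least the $Q$-mass of $(-\infty,\ell_i]$, hence at least $e^{-|\ell_i|/\gamma}/2$. Thus
\[
\Lambda(b)\le2^n\exp\Bigl(\sum_{i=1}^n|\ell_i|/\gamma\Bigr)\prod_{i\in\cE}\gamma g(\ell_i-x_i^\T b).
\]
The sum has mean $O(n)$. Moreover $Eg\{\zeta_i+x_i^\T(\beta-b)\}\le\min(1,K/\|\beta-b\|)$ and $\|\beta-b\|\ge\Gamma\theta(b)$. Summing over the possible sets $\cE$ proves~\eqref{eq:LR}.

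Next let $\Gamma>n$ on the support, and let the selector be rank-based. Its input is determined by the set $\cE$, the order of the events, and their interleaving with the sorted censoring times. Take these three objects as the data, and let $Q$ choose them successively and uniformly. Each outcome has $Q$-probability at least $1/(8^nD!)$, so $\Lambda(b)\le8^nD!\,L_\cE(b)$. Lemma~\ref{lem:order} and $L_I\le1$ give $m!\,E\{L_I(b)\}\le\min\{K/\theta(b),n\}^m$, which again proves~\eqref{eq:LR}.

Fix $\eta\in(0,1)$ and let ${\cal A}=\{b:|\supp(b)\cap\cS|\ge\eta s\}$, so that $\nu({\cal A})\lesssim(s/p)^{\eta s}$. Now $M=O(s\log p)$ and $(d-s)_+\log\bG\le(1-\varepsilon)s\log(p/s)$. Splitting at $\theta(b)=\theta_1$ and using Lemma~\ref{lem:prior}(b), we obtain, with high probability and uniformly in $\beta$,
\[
\int_{\cal A}\Lambda\dd\nu\lesssim(s/p)^{\eta s}+(s/p)^{\varepsilon s}.
\]
The variable $Z=\int\Lambda\dd\nu$ is the density of the marginal law of the data with respect to $Q$, so $\pr(Z<1/p)\le1/p$. Hence the posterior mass of $\cal A$ tends to zero, for every $\eta$. Let $q_j$ be the posterior probability that $j\in\cS$. Given the data, $\beta$ and a posterior draw $b$ are independent with the same law, so $E\sum_jq_j^2=E|\supp(b)\cap\cS|=o(s)$. By the Cauchy--Schwarz inequality,
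\[
E\frac{|\tilde\cS\cap\cS|}{(s|\tilde\cS|)^{1/2}}=E\frac{\sum_{j\in\tilde\cS}q_j}{(s|\tilde\cS|)^{1/2}}\le\Bigl(\frac1sE\sum_jq_j^2\Bigr)^{1/2}\to0 .
\]

\section{Exact support recovery}\label{app:B}
For coefficients of order one, the angular error in~\eqref{eq:angle} is still large enough to hide a whole coordinate. We use a symmetry of the design to show that it is spread over many coordinates.

\begin{lemma}\label{lem:exact}
Under assumptions~{\rm\ref{as1}--\ref{as3}}, if $\Pi\{\theta(b)\le s^{-3/8}\}\to1$ in probability, then $\pr(\hat\cS=\cS)\to1$.
\end{lemma}
\begin{proof}
Put $\theta_0=s^{-3/8}$ and $h=s^{-1/2}(\log p)^{-2}$. Let $\cal G$ be the set of pairs $(\tau,b)$ with
\[
\theta(b)\le\theta_0,\qquad s/2\le k(b)\le k_0,\qquad p^{-K_1}\le\|b\|_2\le\tau s^{1/2}\log p .
\]
Under $\pi$, given $\tau$ and $k\in[s/2,k_0]$, the lower bound on the norm fails with probability at most $p^{(1-K_1)s/2}$, and the upper bound with probability at most $2^{k_0/2}e^{-s(\log p)^2/4}$. So $\Pi({\cal G})\to1$ for a large constant $K_1$, by Lemmas~\ref{lem:prior}(a) and~\ref{lem:small}. Let ${\cal G}_j={\cal G}\cap\{|b_j^\perp|>h\|b\|\}$. Since~\eqref{eq:error} holds on $\cal G$, it suffices to show that $\sum_{j=1}^p\Pi({\cal G}_j)\to0$ in probability.

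Fix $j$, and let $a$ be the $j$th column of $\Sigma^{-1}$, so that $b_j^\perp=\langle a,b^\perp\rangle$. Let $a'$ keep only the entries of $a$ larger than $s^{-1/2}$ in magnitude. It has at most $Bs^{1/2}$ nonzero entries, $\|a'\|\le K$ and $\|a-a'\|\le Ks^{-1/4}$. Put $U=\cS\cup\supp(a')$ and
\begin{align*}
{\cal R}&=\{(\tau,b):\supp(b)\supset U,\ \theta(b)\le2\theta_0,\ \|b\|\le2B\tau s^{1/2}\log p\},\\
{\cal B}&={\cal R}\cap\{|b_j^\perp|>h\|b\|/2\}.
\end{align*}

\textit{Adding the missing coordinates.} For $(\tau,b)\in{\cal G}_j$, the set $J=U\setminus\supp(b)$ has $m\le Ks^{1/2}$ elements by Lemma~\ref{lem:prior}(a). Let $\delta=p^{-K_1-B-3}$. For almost every $w\in[-\delta,\delta]^J$ we have $(\tau,b+w)\in{\cal B}$, because $\|w\|\le p^{-3}\|b\|$. On $\Omega_0$, $L(b+w)\ge L(b)/e$ by~\eqref{eq:lip}. The density of $\pi$ at $(\tau,b+w)$ is at least $\{c/(p^2\log p)\}^m$ times its density at $(\tau,b)$, each taken with respect to Lebesgue measure on the corresponding support. Integrate over $w$ and $(\tau,b)$ for fixed $J$, and then sum over the at most $p^{Ks^{1/2}}$ sets $J$. This gives
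\begin{equation}\label{eq:thick}
\Pi({\cal G}_j)\le p^{Ks^{1/2}}\Pi({\cal B})\qquad\mbox{on }\Omega_0 .
\end{equation}

\textit{An invariant measure.} Let $\cV$ be the space of vectors supported in $U$ and orthogonal to $u$; its dimension is at least $s-1$. Consider the linear isometries $O$ that fix every vector orthogonal to $\cV$. They preserve $u$, $\|b\|$, $\theta(b)$, and Lebesgue measure on each coordinate subspace containing $\mathbb R^U$. By assumption~\ref{as3}, $(XO,Y,\Delta)$ has the same law as $(X,Y,\Delta)$. So the processes $b\mapsto L(Ob)$ and $b\mapsto L(b)$ have the same law.

Let $\tilde\pi$ be the measure on $\cal R$ obtained from $\pi$ by replacing $\|b\|_2^2$ with $\|u\|_2^2\|b\|^2$ in the Gaussian density. It is invariant under every $O$. The two quadratic forms differ by at most $K\theta_0\|b\|^2\le K\tau^2s^{5/8}(\log p)^2$ on $\cal R$. Hence the probability measure $\tilde\Pi\propto L\,\tilde\pi$ satisfies
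\begin{equation}\label{eq:tilde}
\Pi({\cal B})\le\Pi({\cal B}\mid{\cal R})\le\exp\{Ks^{5/8}(\log p)^2\}\,\tilde\Pi({\cal B}).
\end{equation}

\textit{Averaging over rotations.} By invariance, $E\tilde\Pi({\cal B})=E\tilde\Pi\{(\tau,Ob)\in{\cal B}\}$ for every $O$. Draw $O$ from the Haar measure, and let $P$ be the projection on $\cV$. As $a'\in\cV\oplus\mathbb Ru$,
\[
(Ob)^\perp_j=\langle a-a',Ob^\perp\rangle+\langle Pa',OPb\rangle .
\]
On $\cal R$, the first term is at most $Ks^{-5/8}\|b\|\le h\|b\|/4$ in magnitude. The vector $OPb$ is uniform on a sphere of $\cV$ of radius at most $2\theta_0\|b\|$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $y$ in magnitude with probability at most $2e^{-my^2/2}$. Therefore
\[
E\tilde\Pi({\cal B})\le2\exp(-csh^2/\theta_0^2)=2\exp\{-cs^{3/4}(\log p)^{-4}\}.
\]
Since $s\ge(\log p)^{50}$, this outweighs the factors in~\eqref{eq:thick} and~\eqref{eq:tilde} and the sum over $j$.
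\end{proof}

\section{Proof of Theorem~\ref{thm:rare}}\label{app:C}
Here $\log\Gamma\asymp\log p$, so $M\asymp(d+s)\log p$ and $d\xi=O(M)$. On $\Omega_0$, both $(\log p)^D$ and $p^{|D-d|}$ are $e^{o(M)}$. Let $F$ and $f$ be the distribution function and density of $t_i$, and let $G$ be the distribution function of $-\Gamma^{-1}\log H_0(C)$. The transformed event times have intensity $\psi=nfG$, with $\int\psi=d$. Put
\[
W=-\sum_{i=1}^n\log F(v_i),\qquad\mu^2=\sum_{i\in\cE}z_i^2 .
\]
The first lemma relates $\kappa$ to the risk scores of the subjects who fail.

\begin{lemma}\label{lem:kappa}
With high probability, $W=o(M)$, $L(0)\lesssim d^{-d}e^{-d\xi}$, and each of $\mu^2$, $\sum_\cE t_i^2$ and $\sum_\cE t_iz_i$ equals $2d\xi+o(M)$. If $d\ge s$, then~\eqref{eq:evidence} also holds with high probability.
\end{lemma}
\begin{proof}
The variable $-\log F(v_i)$ is a standard exponential variable censored at an independent time. Its mean is the probability $p_0$ that it is uncensored, so $E(W)=d$.

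With $\varphi$ the standard normal density, $f(t)=\varphi(t)E\exp\{t\zeta/\Gamma-\zeta^2/(2\Gamma^2)\}$. Uniformly in $|t|\le2\log p$, it follows that $f(t)=\varphi(t)\{1+o(1)\}$ and $E(|\zeta_i|\mid t_i=t)\le K$. For all $t$, Jensen's inequality gives $0\le-\log f(t)\le K(1+t^2)$. As $G$ is nondecreasing, integrating $\psi$ over $[t,t+1/\log p]$ shows that
\begin{equation}\label{eq:psi}
\psi(t)\le Kd\log p\qquad(|t|\le\log p).
\end{equation}
The integral of $(1+t^4)f(t)$ over $|t|>\log p$ decays faster than any power of $p$, and $\psi\le nf\le p^B$. So this region is negligible in the moments below, and $\max_i|t_i|\le\log p$ with high probability.

Let $E_1$ denote expectation when $t$ has density $\psi/d$. At an event, $1-F_Y(Y_i)=F(t_i)G(t_i)$ almost surely, so
\[
\xi-1=E_1\log\{\psi(t)/d\}+E_1\log F(t)-E_1\log f(t).
\]
The first term is $O(\log\log p)$: the upper bound is~\eqref{eq:psi}, and the lower bound holds because the Gaussian law maximizes entropy for a given variance. The second term lies in $[-1,0]$ because $E(W)=d$. The third is $E_1(t^2)/2+O(1)$. Thus $\sum_\cE t_i^2$ has mean $2d\xi+o(M)$, and its variance is at most $Kd(\log p)^4$. With high probability $\max_i|t_i-z_i|\le(\log p)^2/\Gamma$, which gives the claim on the three sums.

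Let $r_i$ be the size of the risk set of an event $i$. Given subject $i$, $r_i-1$ is binomial with parameters $n-1$ and $F(t_i)G(t_i)$. So $1/r_i$ has conditional mean at most $f(t_i)/\{\psi(t_i)F(t_i)\}$. Put $U_i=d\,e^{t_i^2/2}F(t_i)/r_i$. The sum of the $U_i$ over events with $|t_i|\le\log p$ has mean at most $Kd\log p$. Since $\log U_i\le\log\log p+U_i/\log p$, we get $\sum_\cE\log U_i\le o(M)$ with high probability. Therefore
\[
\log L(0)=-\sum_\cE\log r_i\le-D\log d-\frac12\sum_\cE t_i^2+W+o(M),
\]
which is the bound on $L(0)$.

Finally let $d\ge s$, so that $\bG=\Gamma\le d$. Given $z_j$, the density of $t_j$ at $t$ is $\Gamma e^{\Gamma(z_j-t)}\pr(t_j\le t\mid z_j)$. Hence $V_i$ in~\eqref{eq:truth} has mean at most $\psi(t_i)/\Gamma$ given subject $i$. Also, $\zeta_i$ and $\Delta_i$ are independent given $t_i$. With $a=(d\log p)/\Gamma$, the last sum in~\eqref{eq:truth}, restricted to $|t_i|\le\log p$, has mean $O(d)$. So $L(\beta)\gtrsim(\Gamma/d)^d$ with high probability, and the second paragraph of the proof of Lemma~\ref{lem:evidence} applies unchanged.
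\end{proof}

Let $\cO$ be the $\sigma$-field generated by $(v_i,\Delta_i)_{i\le n}$ and $(z_i)_{i\in\cE}$. We work on the $\cO$-measurable event where $|D-d|\le(d+s)^{2/3}$ and the first sentence of Lemma~\ref{lem:kappa} holds. Define
\[
N(b)=\mu^{-1}\sum_{i\in\cE}z_i\,x_i^\T b^\perp ,
\]
with $N=0$ if there is no event. It is linear in $b$, and given $\cO$ it is centred Gaussian with variance at most $\|b\|^2$. In this appendix, $Q$ is the law under which $(v_i,\Delta_i)_{i\le n}$ is held fixed and the rows of $X$ are independent ${\cal N}(0,\Sigma)$.

\begin{lemma}\label{lem:change}
Let $u_\cV$ be the projection of $u$ on a subspace $\cV$, with $R=\|u_\cV\|<1$ and $\theta^2=1-R^2$. Let $\Lambda\ge0$ be a function of $(v_i,\Delta_i)_{i\le n}$ and $(Xb)_{b\in\cV}$ with $Q$-mean one. Then, for every $h$,
\begin{align}
E(\Lambda\mid\cO)&\le e^W\theta^{-D}\exp(\mu^2/2),\label{eq:c1}\\
E[\Lambda\,1\{N(u_\cV)\le h\}\mid\cO]&\le e^W\theta^{-D}\exp(R^2\mu^2/2+\mu h).\label{eq:c2}
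\end{align}
\end{lemma}
\begin{proof}
Given $\cO$, the rows of $X$ are independent. A censored row has the law of $x_i$ given $t_i<v_i$, whose density with respect to ${\cal N}(0,\Sigma)$ is at most $1/F(v_i)$. An event row has the law of $x_i$ given $z_i$. Given $(x^\T b)_{b\in\cV}$, the variable $z$ is ${\cal N}(x^\T u_\cV,\theta^2)$. Write $y_i=z_i-x_i^\T u_\cV$. By Bayes' formula, the conditional density of $(Xb)_{b\in\cV}$ with respect to $Q$ is at most
\[
e^W\theta^{-D}\exp\Bigl(\frac{\mu^2}2-\frac1{2\theta^2}\sum_\cE y_i^2\Bigr).
\]
This gives~\eqref{eq:c1}. For~\eqref{eq:c2}, use $\sum_\cE y_i^2/(2\theta^2)\ge\sum_\cE y_iz_i-\theta^2\mu^2/2$ and $\sum_\cE y_iz_i=\theta^2\mu^2-\mu N(u_\cV)$.
\end{proof}

Let $u_A$ be the projection of $u$ on the coordinate subspace $\mathbb R^A$, so that $R_A=\|u_A\|$. A union bound for $N(u_J)$ over all supports $J$ would lose the constant in~\eqref{eq:ddag}. The next lemma replaces the supports by a much smaller family, by a counting argument in the style of \citet{KW}.

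\begin{lemma}\label{lem:family}
For fixed $\eta\in(0,1)$ there is a deterministic family $\cal F$ of sets, with $\log|{\cal F}|=O(k_0)=o(M)$, such that every $J$ with $|J|\le k_0$ contains some $A\in\cal F$ with $\|u_J-u_A\|^2=R_J^2-R_A^2\le\eta^4$.
\end{lemma}
\begin{proof}
Let $w_A=\Sigma(u-u_A)$, so that $\|w_A\|_2^2\le B$. For $A\subset A'$, the difference $R_{A'}^2-R_A^2$ is the quadratic form of $(\Sigma_{A'A'})^{-1}$ at the restriction of $w_A$ to $A'$. It is therefore within a factor $B$ of $\sum_{j\in A'}w_{A,j}^2$. Put $\delta=\eta^4/(2B)$ and $H(A)=\{j:w_{A,j}^2\ge\delta/k_0\}$, so that $|H(A)|\le Bk_0/\delta$.

Start from $A=\emptyset$. While $\sum_{j\in J\cap H(A)}w_{A,j}^2\ge\delta$, add $J\cap H(A)$ to $A$. Each step raises $R_A^2$ by at least $\delta/B$, so there are at most $B/\delta$ steps. At the end $\sum_{j\in J}w_{A,j}^2\le2\delta$, so $R_J^2-R_A^2\le\eta^4$. Each step chooses a subset of $H(A)$, and $H(A)$ is determined by the earlier steps. Hence there are at most $2^{B^2k_0/\delta^2}$ outcomes.
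\end{proof}

Define
\[
\Phi_1=d\xi+(d-s)\log\Gamma-s\log(p/s),\qquad\Phi_0=\max_A\{d\xi R_A^2-|A|\log(p/s)\}\ge0 .
\]
Since $R_\cS=1$, the maximum is attained with $|A|\le s$. Moreover
\begin{equation}\label{eq:gap}
\Phi_1-\Phi_0=\min_A\bigl[d\{\log\Gamma+\xi(1-R_A^2)\}-s\log\Gamma-(s-|A|)\log(p/s)\bigr].
\end{equation}
Taking $A=\cS$ in~\eqref{eq:ddag} gives $d^\dagger\ge s$, and $\log\Gamma\asymp\log p$ gives $d^\dagger\le Ks$.

\medskip
\textit{Part (i).} By~\eqref{eq:gap}, $\Phi_1-\Phi_0\ge(d-d^\dagger)\log\Gamma\ge c_1M$ for a constant $c_1>0$. Put $\Lambda(b)=L(b)/L(0)$. Let $\zeta_j'$ be fresh copies of $\zeta_j$. By the lack of memory of the exponential law, $L(b)$ is the probability, given the data, that every event has the largest value of $x_j^\T b+\zeta_j'$ in its risk set \citep{KP}. Under $Q$ these values are independent and identically distributed, as they are for $b=0$. So $\Lambda(b)$ has $Q$-mean one.

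By Lemma~\ref{lem:kappa}, $\int\Lambda\dd\pi\gtrsim e^{\Phi_1}$ with high probability. The atom at zero is therefore negligible, and so are the supports larger than $k_0$, by Lemma~\ref{lem:small}. Let $\theta_0=s^{-3/8}$, so that $\Gamma\theta_0\ge\Gamma^{1/16}$. By~\eqref{eq:c1} with $\cV=\mathbb Rb$ and Lemma~\ref{lem:prior}(b), with high probability
\[
\int_{\theta_0<\theta(b)\le\theta_1}\Lambda\dd\pi\lesssim e^{d\xi}(s/p)^s\theta_0^{-(d-s)}=e^{\Phi_1}(\Gamma\theta_0)^{-(d-s)}\le e^{\Phi_1-cM}.
\]

It remains to treat $b$ with $\theta(b)>\theta_1$ and support $J$ of size at most $k_0$. Fix a small $\eta$, on which the constants $K$ below do not depend. Let $A\subset J$ be given by Lemma~\ref{lem:family}, and put $h=2\eta M^{1/2}$. If $1-R_J^2\le\theta_1^2$, apply~\eqref{eq:c1} with $\cV=\mathbb Rb$, noting that $d\xi\theta_1^2=o(M)$. Otherwise apply~\eqref{eq:c2} with $\cV=\mathbb R^J$. In both cases
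\[
E[\Lambda(b)1\{N(u_J)\le h\}\mid\cO]\lesssim\exp(d\xi R_A^2+K\eta M).
\]
The event $\Omega_1=\{\max_{A'\in\cal F}N(u_{A'})\le h/2\}$ fails with probability at most $|{\cal F}|e^{-\eta^2M/2}\to0$. On $\Omega_1$, $N(u_J)>h$ implies $N(u_J-u_A)>h/2$, which has conditional probability at most $e^{-M/(2\eta^2)}$. As $\Lambda(b)\le n^D\le e^{KM}$, this case adds at most one to the expectation when $\eta$ is small.

The $\pi$-probability that $J\supset A$ and $|J|\le k_0$ is at most $(k_0/p)^{\min(|A|,s)}\lesssim(s/p)^{\min(|A|,s)}$. Hence, with high probability,
\[
\int_{\theta(b)>\theta_1,\ k(b)\le k_0}\Lambda\dd\pi\lesssim e^{K\eta M}\sum_{A\in\cal F}(s/p)^{\min(|A|,s)}e^{d\xi R_A^2}\lesssim e^{\Phi_0+K\eta M},
\]
where each term with $|A|>s$ is bounded by the value at $A=\cS$. Choosing $K\eta<c_1/2$ gives $\Pi\{\theta(b)\le\theta_0\}\to1$, and Lemma~\ref{lem:exact} concludes.

\medskip
\textit{Part (ii).} Now $M\asymp s\log p$. Put $\Phi_1'=\Phi_1+(s-d)_+\log\Gamma$. We claim that
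\begin{equation}\label{eq:gap2}
\Phi_1'-\Phi_0\le-cM .
\end{equation}
By~\eqref{eq:gap}, $\Phi_1-\Phi_0\le-(d^\dagger-d)\log\Gamma\le-\varepsilon s\log\Gamma$, which settles the case $d\ge(1-\varepsilon/2)s$. Otherwise $n\le p$, and
\[
\Phi_1'=d\xi-s\log(p/s)\le d\log(ep/d)-s\log(p/s)\le-cM .
\]

Since $\Gamma$ is constant, $(v_i,\Delta_i)_{i\le n}$ is a statistic with the same law for all $b$ in the support of the prior $\nu$. Let $\Lambda(b)$ now be the density with respect to $Q$ of the law of $X$ given this statistic, under $b$. The posterior is $\Lambda\dd\nu/Z$ with $Z=\int\Lambda\dd\nu$. The function $\Lambda(b)$ depends on $X$ only through $Xb$ and has $Q$-mean one. An event contributes the factor $\Gamma g(\Gamma t_i-x_i^\T b)/f(t_i)$, and a censored subject a factor of at most $1/F(v_i)$. So $\sup_b\Lambda(b)\lesssim\Gamma^de^{d\xi}$ when $\max_\cE|t_i|\le\log p$. Together with~\eqref{eq:c1}, this gives $E\{\Lambda(b)\mid\cO\}\lesssim e^{d\xi}\max\{\theta(b),1/\Gamma\}^{-d}$. Lemma~\ref{lem:prior}(b) and $\nu\{\supp(b)=\cS\}\lesssim(s/p)^s$ now yield, with high probability,
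\begin{equation}\label{eq:num}
\int_{\supp(b)=\cS}\Lambda\dd\nu\lesssim e^{\Phi_1'}.
\end{equation}

To bound $Z$ from below, we compare it with a mixture that does not depend on $\beta$. For each $A$ with $|A|\le s$, fix a $(1/\log p)$-net of the unit ball of $(\mathbb R^A,\|\cdot\|)$ with at most $(3\log p)^s$ points. Let $\omega$ choose successively and uniformly a size in $\{0,\ldots,s\}$, a set $A$ of that size, and a point $a$ of its net. Define
\[
Z_0=\int\exp\Bigl(\sum_{i\in\cE}t_i\,x_i^\T a-\frac{\|a\|^2}2\sum_{i\in\cE}t_i^2\Bigr)\omega({\rm d}a).
\]
Its $Q$-mean is one. So $E(Z_0/Z)\le1$ under the marginal law of the data, and $Z\ge Z_0/p$ with high probability.

Given $\beta$, let $A$ attain $\Phi_0$, and let $a$ be the point of its net nearest to $u_A$. Then $\omega(\{a\})\gtrsim(s/p)^{|A|}$, because $\binom pm\le e^s(p/s)^m$. Both $\langle a,u\rangle$ and $\|a\|^2$ equal $R_A^2+o(1)$. Given $\cO$, the sum $\sum_\cE t_ix_i^\T a^\perp$ is centred Gaussian with variance $O(M)$. By Lemma~\ref{lem:kappa}, the exponent at $a$ is therefore $d\xi R_A^2+o(M)$, and $Z\gtrsim e^{\Phi_0}$ with high probability.

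Let $q_J$ be the posterior probability of the support $J$. By this bound, \eqref{eq:gap2} and~\eqref{eq:num}, $q_\cS\to0$ in probability. For any selector,
\[
\pr(\tilde\cS=\cS)\le E\max_Jq_J\le\Bigl(E\sum_Jq_J^2\Bigr)^{1/2}=(Eq_\cS)^{1/2}\to0 ,
\]
which completes the proof of Theorem~\ref{thm:rare}.

\end{document}
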